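# The Dynamic Lot Size Problem with a Constant Minimum Order Quantity: Linear Time for Stationary Costs and Near-Linear Time for Time-Varying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uncapacitated single item lot sizing problem with $T$ periods, non-negative integer data, no backlogging and a constant minimum order quantity. If the costs consist of a constant setup cost and a constant holding cost, an optimal plan can be found deterministically in $O(T)$ time on a word RAM, or with $O(T\log\log T)$ arithmetic operations. The best previous bound, $O(T\log T)$, did not admit setup costs. For time-varying setup, unit production and holding costs we obtain $O(T\log^4T\log U)$ operations, where $U$ bounds the horizon, the minimum order quantity and the cost coefficients. A variant needs $O(T^{3/2}\log^3T)$ operations regardless of $U$. The previous bound for this model was $O(T^3)$.

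**Keywords:** lot sizing problem, minimum order quantity, dynamic programming, linear time

## 1 Introduction

Suppliers and production departments often refuse lots below a fixed size $L$, the minimum order quantity (MOQ). This restriction destroys the zero-inventory property. After a period without stock, an optimal plan may contain a long sequence of lots of size exactly $L$. A dynamic programme that follows every such sequence through every period has a quadratic number of states.

Okhrin and Richter (2010, Theorem 4) minimise the total inventory under a constant MOQ with a dynamic programme that takes $O(T^2)$ iterations in the worst case. An algorithm of Papadopoulos (2026a) for quantity discounts solves the same problem in $O(T\log T)$ time. Neither algorithm allows setup costs. For the uncapacitated problem with a constant MOQ, non-negative integer data and no backlogging, we prove two results.

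- The problem of Okhrin and Richter is solvable in $O(T)$ time on a word RAM, even if a constant setup cost is added. This order is optimal. Without bit operations, $O(T\log\log T)$ arithmetic operations suffice.
- With time-varying setup, unit production and holding costs, $O(\min\{T\log^4T\log U,\ T^{3/2}\log^3T\})$ arithmetic operations suffice. Here $U\ge2$ bounds $T$, $L$ and the cost coefficients.

The first result rests on a property of the cumulative demands. Several sequences of minimal lots can stay optimal side by side only if the cumulative demands, taken modulo $L$, fall almost evenly between them. The second rests on a halving argument, which shows that the choice between two groups of such sequences is rarely in doubt.

Section 2 reviews earlier work, and Section 3 states the model. Sections 4 and 5 analyse stationary costs, and Section 6 gives the linear time algorithm. Section 7 treats time-varying costs, and Section 8 allows a positive final inventory. Section 9 concludes. The proofs are collected in the Appendix.

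## 2 Literature Overview

The model of Wagner and Whitin (1958) has no MOQ. Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993) solve it in $O(T\log T)$ time, and in $O(T)$ time for stationary costs. Brahimi et al. (2017) survey its extensions.

Anderson and Cheah (1993) established a generalised zero-inventory property under an MOQ. Lee (2004) and Hwang (2009) combine an MOQ with cargo costs. Capacitated versions are treated by Okhrin and Richter (2011), Hellion et al. (2012) and Park and Klabjan (2015).

A constant MOQ is a breakpoint of the production cost. For one breakpoint and time-varying costs, including setups, Koca et al. (2014), Ou (2017) and Papadopoulos (2024) obtain $O(T^5)$, $O(T^3\log T)$ and $O(T^3)$, respectively. Mehiri et al. (2026) also reach $O(T^3)$, using a grid of cumulative production levels. We know of no earlier subquadratic algorithm for an MOQ together with setup costs.

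The closest work is Papadopoulos (2026a). It treats one all-units discount with arbitrary prices and no setup costs, and a prohibitive regular price turns the discount into an MOQ. Three devices used below have counterparts there: merging virtual orders, shifting many candidates at once, and deleting a candidate when a threshold relative to its neighbour is passed. The new ingredients are Theorem 1 with its corollary, and Lemma 5.

## 3 Problem Formulation

Let the demands $d_t$, setup costs $s_t$, unit production costs $p_t$ and holding costs $h_t$ be non-negative integers. Let $L\ge1$ be an integer and let $T\ge2$. We consider

$$
\begin{aligned}
\min\ &\sum_{t=1}^T(s_tY_t+p_tX_t+h_tI_t)\\
&I_t=I_{t-1}+X_t-d_t,\quad I_t\ge0,\quad Y_t\in\{0,1\},\\
&X_t=0\text{ if }Y_t=0,\qquad X_t\ge L\text{ if }Y_t=1,\qquad t=1,\dots,T,\\
&I_0=I_T=0.
\end{aligned}\tag{1}
$$

The costs are *stationary* if $s_t=s$, $h_t=h$ and $p_t=0$ for all $t$. A constant $p_t$ would only add a constant to (1). The model of Okhrin and Richter (2010) is the case $s=0$, $h=1$.

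The numbers $D_t=d_1+\dots+d_t$, $0\le t\le T$, are called *demand points*. We write $D=D_T$ and assume $D\ge L$, since otherwise (1) is trivial or infeasible. The *price* of period $t$ is $c_t=p_t+h_t+\dots+h_T$.

**Definition.** A *path* is a sequence of integer *levels* $0=y_0<y_1<\cdots<y_m$ with $y_{i+1}-y_i\ge L$. Period $t$ is *usable* at level $y$ if $D_{t-1}\le y$. Each step $y\to x$ of a path is assigned a period $t$ usable at $y$, and costs $s_t+c_t(x-y)$. Several steps may share a period.

**Lemma 1 (paths).** *The optimal value of (1) is the least cost of a path to $D$, minus $\sum_th_tD_t$. Adding up the steps assigned to each period turns an optimal path into an optimal plan. If $I_T=0$ is dropped, the same holds for paths ending at any level $\ge D$.*

The integers in $[kL,(k+1)L)$ form the *window* $W_k$. The *residue* of a level $x$ is $x\bmod L$.

*Arithmetic operations* are addition, subtraction, multiplication, integer division, comparison and memory access. All numbers that we compute are polynomially bounded in $T$ and the data. The standard *word RAM* also has shifts and bitwise operations. Its word length is $\omega\ge\log_2T$, and every input number fits into $O(1)$ words. We use four known tools.

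- **(T1)** On the word RAM, a set of $n$ integers can be kept in linear space with deterministic insertion, deletion, predecessor and successor search in $O(1+\log n/\log\omega)$ time (Pătraşcu and Thorup, 2014). This is constant for $n=O(\log^3T)$.
- **(T2)** A red-black tree whose $n$ elements are linked in order supports searches in $O(\log n)$ time. Insertions and deletions at a known position take amortised constant time (Huddleston and Mehlhorn, 1982; Tarjan, 1985).
- **(T3)** The lower envelope of $n$ lines supports insertions and evaluations in amortised time $O(\log n)$. The amortised time is constant if the inserted slopes never increase and the arguments never decrease (cf. Wagelmans et al., 1992).
- **(T4)** All row minima of an $m\times n$ Monge matrix can be found with $O(m+n)$ operations and entry evaluations (Aggarwal et al., 1987).

## 4 Tight Levels and Labels

In Sections 4–6 the costs are stationary. We assume $h\ge1$, because a single lot is optimal for $h=0$. Put

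$$q(y)=|\{t\in\{1,\dots,T\}:D_t>y\}|.$$

The lowest price usable at a level $y<D$ is $hq(y)$. It belongs to the first period with $D_t>y$. The least cost $G(x)$ of a path to $x\le D$ therefore satisfies $G(0)=0$, $G(x)=\infty$ for $0<x<L$, and

$$
G(x)=\min_{0\le y\le x-L}\ell_y(x)\quad(x\ge L),\qquad \ell_y(x)=G(y)+s+hq(y)(x-y).\tag{2}
$$

We use (2) to define $G$ beyond $D$ as well. Let $\pi(x)$ be the smallest minimiser in (2). Note that the slope of the line $\ell_y$ does not increase with $y$.

**Definition.** A level $x\ge L$ is *tight* if $\pi(x)=x-L$. The window $W_k$ is *active* if $W_{k-1}\cup W_k$ contains a demand point. The *labels* are the level $0$, the demand points $\ge L$, and the tight levels in active windows.

**Lemma 2 (labels).** *For every $x\ge L$, the level $\pi(x)$ is a label.*

Lemma 2 is a form of the property of Anderson and Cheah (1993). It shows that each label of $W_{k+1}$ is a demand point or arises from a label of $W_k$ by adding $L$. There are at most $2(T+1)$ active windows, but each may hold many labels. Labels must therefore be moved in groups.

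## 5 Persistent Residues

A group of labels has to be split when the residue of a demand point falls inside it. We now show that labels which last for many windows are split at few places. Let

$$n_k=|\{t\in\{1,\dots,T\}:D_t\in W_k\}|,\qquad w_k=n_{k-2}+n_{k-1}.$$

**Definition.** Let $1\le k<k'$. A residue $r$ is *persistent* on $[k,k']$ if $jL+r$ is tight for $j=k,\dots,k'$.

**Theorem 1 (even distribution).** *Let the costs be stationary with $h\ge1$, and let $r_1<\dots<r_m$ be persistent on $[k,k']$. Of the $N=n_k+\dots+n_{k'-1}$ periods with $kL\le D_t<k'L$, let $H_i$ have $D_t\bmod L\in(r_i,r_{i+1}]$. Then*

$$
\sum_{i=1}^{m-1}\left|H_i-N\,\frac{r_{i+1}-r_i}{L}\right|\le3(w_k+w_{k'}).\tag{3}
$$

The right-hand side depends only on the two ends of the interval. It grows neither with the length of the interval nor with $m$. To exploit this, put

$$\lambda=\lceil\log_2(T+2)\rceil,\qquad K=12\lambda^3.$$

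**Corollary of Theorem 1.** *Let $b\ge1$, let $W_b,\dots,W_{b+K}$ be active, and let $r_1<\dots<r_m$ be persistent on $[b,b+K]$. Put $M=n_b+\dots+n_{b+K-1}$. Then at most*

$$5M/\lambda+3(w_b+w_{b+K})$$

*of the intervals $(r_i,r_{i+1}]$ contain the residue of a demand point from $W_b\cup\dots\cup W_{b+K-1}$.*

The factor $1/\lambda$ will pay for one binary search in each of these intervals.

## 6 Solution Algorithm

We perform a *round* for every $k\ge0$ such that $W_k$ or $W_{k+1}$ is active, in increasing order of $k$. At the start of round $k$, a queue holds the labels of $W_k$ in increasing order. Its nodes store residues, so one node can represent $y$ in this round and $y+L$ in the next. We also keep the lower envelope $E$ of the lines found so far. Initially the queue holds $0$, and $E\equiv\infty$. Round $k$ has three steps.

**Step 1 (thinning).** While the queue has neighbours $y<y'$ such that $y'$ is not a demand point and

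$$G(y')-G(y)\ge hq(y)(y'-y),\tag{4}$$

delete $y'$.

**Step 2 (cutting).** For each demand point $a\in W_{k+1}$, *locate* $a-L$, that is, find the last queue element below it. Cut the queue there, and also after $a-L$ if this level is in the queue. In addition, cut before each demand point in the queue. The pieces are called *runs*.

**Step 3 (sweeping).** Process the runs and the levels $a-L$ from left to right. A run $\{a-L\}$ precedes the level $a-L$.

- (a) At a level $a-L$, set $G(a):=E(a)$ and append a new node for $a$ to the queue.
- (b) At a run $y_1<\dots<y_m$, delete the whole run if $W_{k+1}$ is inactive or if the run is some $\{a-L\}$. Otherwise delete $y_1,y_2,\dots$ until the run is exhausted or an element satisfies
$$\ell_{y_j}(y_j+L)<E(y_j+L).\tag{5}$$
If (5) is met, move $y_j,\dots,y_m$ in one piece to the back of the queue, where they represent $y_j+L,\dots,y_m+L$, and discard all lines of $E$. In every case, finish by inserting $\ell_{y_m}$ into $E$.

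Table 1 shows the labels for the example of Okhrin and Richter (2010), with $d=(5,8,1,4,6,11,6)$, $L=7$, $s=0$ and $h=1$. The path $0,7,14,24,41$ is optimal. Its total inventory is $G(41)-\sum_tD_t=165-150=15$.

| Window | $W_0$ | $W_1$ | $W_2$ | $W_3$ | $W_4$ | $W_5$ |
|---|---|---|---|---|---|---|
| Labels | 0 | 7, 13 | 14, 18, 20 | 21, 24 | 28, 31 | 35, 41 |
| $G$ | 0 | 49, 91 | 91, 115, 126 | 119, 131 | 140, 145 | 153, 165 |

*Table 1: Labels and their values in the example*

In the implementation we store only differences of $G$ between neighbours, and we schedule the tests (4) in advance. The locations of Step 2 are prepared for $K$ windows at a time, and the Corollary bounds their cost.

**Theorem 2 (linear time).** *For stationary costs, an optimal solution of (1) can be computed deterministically in $O(T)$ time and space on the word RAM. It can also be computed with $O(T\log\log T)$ arithmetic operations.*

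## 7 Time-Varying Costs

With time-varying setup costs, the best period for a step depends on the length of the step. The thinning rule then no longer applies. We fix an optimal path to $D$ with the fewest steps and call it *canonical*. It has the following version of the property of Anderson and Cheah.

**Lemma 3 (canonical path).** *On the canonical path, every step longer than $L$ ends at a demand point. A step from $y$ assigned to period $t$ satisfies $y-L<D_{t-1}\le y$.*

Hence only *grid levels* matter, that is, levels whose residue is the residue of a demand point. The least cost of a step of length $L$ from $y$ is

$$\tau(y)=\min\{s_t+c_tL:D_{t-1}\le y\}.$$

This function is non-increasing and changes only at the points $D_{t-1}$. Write $\tau_k=\tau(kL)$.

We compute upper bounds $F$ on the least path costs of the grid levels. In $W_0$ we set $F(0)=0$ and $F=\infty$ elsewhere. For a grid level $x\ge L$ that is not a demand point we set

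$$F(x)=F(x-L)+\tau(x-L).\tag{6}$$

The values of the current window are kept in a balanced binary tree whose leaves are the grid residues in increasing order. It is a simplified form of the structure of Overmars and van Leeuwen (1981). For a price $c$, consider the minimum of $F(y)-cy$ below each of the two children of a node. The left minimum minus the right minimum is non-decreasing in $c$ when both are finite. The node stores as its *threshold* $\theta$ the largest $c\in\{c_1,\dots,c_T\}$ for which the left minimum does not exceed the right one, or $-\infty$ if there is none. Descending to the left exactly when $c_t\le\theta$ thus leads to a minimiser of $F(y)-c_ty$ in any subtree.

Let $P_k=\{t:D_{t-1}\in W_{k-1}\cup W_k\}$. For $k=0,\dots,\lfloor D/L\rfloor-1$, round $k$ now has the following steps. Again $E\equiv\infty$ at the start.

**Step 1.** Select a set $C_k$ of grid levels of $W_k$, as described below.

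**Step 2.** For each demand point $a\in W_{k+1}$, let $F(a)$ be the smaller of $E(a)$ and

$$\min\{F(y)+s_t+c_t(a-y):\ t\in P_k,\ y\in C_k,\ D_{t-1}\le y\le a-L\}.\tag{7}$$

**Step 3.** For each $t\in P_k$, minimise $F(y)-c_ty$ over the grid levels $y\in W_k$ with $y\ge D_{t-1}$. If the minimum is finite, insert the line $x\mapsto F(y)+s_t+c_t(x-y)$ of a minimiser into $E$.

**Step 4.** Advance the tree to $W_{k+1}$, using (6) and the values from Step 2.

Step 2 uses Monge matrix searching, which Aggarwal and Park (1993) and Papadopoulos (2026b) also apply to lot sizing.

**Lemma 4 (batch evaluation).** *Let $N\ge2$ bound the total number of periods, levels and demand points in (7). Given $F$ on $C_k$, all minima (7) of a round, and their minimisers, can be found with $O(N\log^3N)$ operations.*

It remains to choose small sets $C_k$.

**Definition.** The index $k$ is a *barrier* if $s_t+4c_tL<4\tau_{k+5}$ for some $t\in P_k$.

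If $W_{k+1}$ has no demand point, take $C_k=\emptyset$. Otherwise there are two cases.

- Suppose that $k$ is a barrier. Let $k^-$ be the largest barrier $\le k-5$, or $-1$ if there is none. Then $C_k$ consists of the levels of $W_k$ that share their residue with a demand point in $W_{k^-+1}\cup\dots\cup W_k$.
- Suppose that $k$ is not a barrier. Cut $W_k$ before each $D_{t-1}\in W_k$, and after $a-L$ for each demand point $a\in W_{k+1}$. Decompose the grid levels of each piece into $O(\log T)$ subtrees. Search each subtree, entering the left child if $2\tau_{k+5}-\tau_k\le\theta L$ and the right child if $\theta L<\tau_k$. Then $C_k$ consists of the leaves reached.

**Lemma 5 (candidates).**

a) *If the canonical path has a step from $y\in W_k$ to a demand point $a\in W_{k+1}$, assigned to period $t$, then (7) is at most $F(y)+s_t+c_t(a-y)$.*

b) *If $U\ge2$ bounds $T$, $L$ and the cost coefficients, then $\sum_k|C_k|=O(T\log T\log U)$.*

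**Theorem 3 (time-varying costs).** *Let $U\ge2$ bound $T$, $L$ and all $s_t,p_t,h_t$. An optimal solution of (1) can be computed deterministically with*

$$O\big(\min\{T\log^4T\log U,\ T^{3/2}\log^3T\}\big)$$

*arithmetic operations.*

## 8 Unlimited Problems

Following Okhrin and Richter (2010), we call the problem *unlimited* if the restriction $I_T=0$ is dropped. One artificial period reduces this problem to (1).

**Theorem 4 (unlimited problems).** *The bounds of Theorem 2 hold for the unlimited problem with stationary costs ($s_t=s$, $h_t=h$, $p_t=0$). The bound of Theorem 3 holds for the unlimited problem with time-varying costs.*

## 9 Conclusions

For integer data and stationary costs, a constant MOQ leaves the word RAM complexity of uncapacitated lot sizing at $\Theta(T)$. For time-varying setup and linear costs, the number of operations stays within polylogarithmic factors of $T\log U$.

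These are worst-case asymptotic results. We have not optimised the constants or run computational tests. Two questions remain open: whether $O(T)$ can be reached without bit operations, and whether a near-linear bound for time-varying costs is possible without the factor $\log U$.

## Appendix

**Proof of Lemma 1.**

Substituting $I_t=X_1+\dots+X_t-D_t$ turns the objective into $\sum_t(s_tY_t+c_tX_t)-\sum_th_tD_t$. For fixed $Y$ we have a minimum cost flow problem with integer data, so some optimal plan is integral. Its lot in period $t$ starts at the level $X_1+\dots+X_{t-1}\ge D_{t-1}$. Its lots therefore form a path of cost $\sum_t(s_tY_t+c_tX_t)$.

Conversely, take a path ending at a level $\ge D$, and let $X_t$ be the total length of the steps assigned to $t$. Then $X_t=0$ or $X_t\ge L$. Merging steps does not raise the cost, as $s_t\ge0$. A step starting at $y<D_j$ is assigned to a period $t$ with $D_{t-1}<D_j$, so $t\le j$. These steps have total length at least $D_j$, and hence $I_j\ge0$. If the path ends at $D$, then $I_T=0$. ∎

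**Proof of Lemma 2.**

Suppose that $y=\pi(x)$ is not a demand point. Then $y\ge L$ and $q(y-1)=q(y)$. Let $z=\pi(y)$.

If $z<y-L$, replace $z\to y\to x$ by $z\to y-1\to x$. The cost changes by $h(q(y)-q(z))\le0$, which contradicts the minimality of $y$. So $y$ is tight.

If $q(z)=q(y)$, then $\ell_z(x)\le\ell_y(x)$, again a contradiction. So $(y-L,y]$ contains a demand point, and the window of $y$ is active. ∎

**Proof of Theorem 1.**

Assume $m\ge2$. For $j\in\{k,k'\}$ put $Q_j=n_j+n_{j+1}+\cdots$ and

$$e_i^j=G(jL+r_{i+1})-G(jL+r_i)-hQ_j(r_{i+1}-r_i).$$

We first show that

$$\sum_i|e_i^j|\le3hLw_j.\tag{8}$$

We use that $q(y)\ge Q_j$ for $y<jL$, and $q(y)\le Q_j+w_j$ for $y\ge(j-2)L$.

Write $x_i=jL+r_i$. Since $x_i$ is tight,

$$G(x_{i+1})\le\ell_{x_i-L}(x_{i+1})=G(x_i)+hq(x_i-L)(x_{i+1}-x_i).$$

Thus $e_i^j\le hw_j(r_{i+1}-r_i)$, and the positive terms $e_i^j$ sum to at most $hLw_j$.

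Next let $y=x_1$ and $x=x_m$. As $x-L>0$ and $G(x-L)$ is finite, $z=\pi(x-L)$ exists, and

$$G(x)=G(z)+2s+hq(z)(x-L-z)+hq(x-L)L.$$

If $z\le y-2L$, the steps $z\to y-L\to y$ are admissible. They give

$$G(x)-G(y)\ge hq(z)(x-y)-hL\big(q(y-L)-q(x-L)\big).$$

If $z>y-2L$, we use the single step $z\to y$, which is admissible because $z\le x-2L<y-L$. It gives

$$G(x)-G(y)\ge hq(z)(x-y)-hL\big(q(z)-q(x-L)\big).$$

In both cases $G(x)-G(y)\ge hQ_j(x-y)-hLw_j$, that is, $\sum_ie_i^j\ge-hLw_j$. The sum of the absolute values equals twice the sum of the positive terms minus $\sum_ie_i^j$. This proves (8).

By persistence, $G((j+1)L+r_i)=G(jL+r_i)+s+hLq(jL+r_i)$ for $k\le j<k'$. Hence the difference of $G$ between the residues $r_{i+1}$ and $r_i$ falls by exactly $hLH_i$ from $W_k$ to $W_{k'}$. Since $Q_k-Q_{k'}=N$,

$$e_i^k-e_i^{k'}=hLH_i-hN(r_{i+1}-r_i).$$

Summing absolute values, applying (8) and dividing by $hL$ yields (3). ∎

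**Proof of the Corollary.**

Divide the indices $b,\dots,b+K-1$ into $\lambda$ consecutive parts of length $12\lambda^2$. On one part, say $j-6\lambda^2,\dots,j+6\lambda^2-1$, the numbers $n_k$ sum to at most $M/\lambda$. Put

$$N_u=n_{j-2u}+\dots+n_{j+2u-1},\qquad1\le u\le2\lambda^2+1.$$

Then $N_u\le M/\lambda$. Also $N_1\ge1$, because $W_j$ is active and $j\ge2$.

If $N_{u+1}>(1+1/\lambda)N_{u-1}$ held for all $u=2,4,\dots,2\lambda^2$, we would obtain

$$N_{2\lambda^2+1}>(1+1/\lambda)^{\lambda^2}\ge2^\lambda>T.$$

So the inequality fails for some $u$. Put $k=j-2u$, $k'=j+2u$ and $N=N_u$. Since $w_k\le N_{u+1}-N_u$ and $w_{k'}\le N_u-N_{u-1}$, we have $w_k+w_{k'}\le N/\lambda$.

Let $\xi_i=(r_{i+1}-r_i)/L$, and call the $i$th interval *narrow* if $N\xi_i\le1/2$. As $\sum_i\xi_i<1$, at most $2N\le2M/\lambda$ intervals are not narrow.

For a narrow interval, every integer is at distance at least $N\xi_i$ from $N\xi_i$. Theorem 1 on $[k,k']$ therefore shows that the narrow $\xi_i$ sum to at most $3/\lambda$. Theorem 1 on $[b,b+K]$ then shows that at most $3M/\lambda+3(w_b+w_{b+K})$ of the $M$ periods have their residue in a narrow interval. Adding the two counts proves the claim. ∎

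**Proof of Theorem 2.**

*a) Correctness.* In round $0$ the queue has one element. For $k\ge1$ all demand points of $W_k$ are in the queue, and Step 1 keeps them. So if Step 1 deletes $y'$, then $q(y')=q(y)$, and (4) says that $\ell_{y'}\ge\ell_y$. Thus $y'$ is never a value of $\pi$. Its line is not needed, and $y'+L$ is not tight.

After Step 2, $q$ is constant on each run. The lines of a run are parallel and strictly decreasing from left to right.

We maintain the following invariant: at all arguments still to be evaluated, $E$ equals the minimum of the lines of the labels swept so far. By Lemma 2, Step 3(a) then computes $G(a)$. Likewise, (5) holds exactly when $y_j+L$ is tight, because the earlier lines of the run lie strictly above $\ell_{y_j}$.

All lines of $E$ have slope at least $hq(y_j)$. If (5) holds, then

$$\ell_{y_i}(x)\le\ell_{y_j}(x)<E(x)\qquad\text{for all } i\ge j,\ x\ge y_j+L.$$

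So $y_j+L,\dots,y_m+L$ are all tight, and the old lines may be discarded. Inserting $\ell_{y_m}$, the lowest line of the run, restores the invariant. By Lemma 2, the queue ends the round with exactly the labels of $W_{k+1}$.

Each node remembers its *origin*, the demand point for which it was created. Each line remembers its level and the origin of its node. Each demand point $a\ge L$ remembers a line attaining $E(a)$. Starting from $D$, we go to the level of this line, descend in steps of $L$ to the origin, and repeat. The result is an optimal path with at most one level in each active window. Lemma 1 converts it into a plan in $O(T)$ time.

*b) Sweeping.* There are $O(T)$ rounds. At most $T+1$ nodes are ever created, and round $k$ has $O(1+n_k+n_{k+1})$ runs. The total number of deletions, moves, tests (5) and envelope operations is therefore $O(T)$. Slopes never increase and arguments never decrease, so (T3) takes amortised constant time.

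The values of $G$ are represented as follows. The queue is a doubly linked list. Each node except the first stores the difference between its value and that of its predecessor. Two registers hold the values of the first and the last node. The registers and the lines of $E$ are correct up to one common additive constant, which affects no decision. Deleting a node or appending one of known value takes constant time.

To move $y_j,\dots,y_m$, we first move $y_j$, whose value is in the first register. If $j<m$, we then splice the other nodes to the back. Their differences remain correct, since all these values grow by $s+hq(y_j)L$.

We do not know the value of $y_m$ at this point. However, $E$ has just been emptied, so we may choose a new additive constant and give $y_m$ the value $0$. The new last node then has value $s+hq(y_m)L$. The new first node was the successor of $y_m$ just before the splice, so its value is its stored difference. A move thus takes constant time.

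*c) Thinning.* For neighbours $y<y'$ put

$$\kappa=\left\lfloor\frac{G(y')-G(y)}{h(y'-y)}\right\rfloor.$$

Condition (4) means $q(y)\le\kappa$. It is false if $\kappa<0$. Otherwise it is equivalent to $y\ge D_t$, where $t=\max\{T-\kappa,0\}$.

Call a pair of neighbours *fresh* in round $k$ unless it was moved as an adjacent pair within one run in round $k-1$. Each deletion, append or move creates $O(1)$ fresh pairs. We test every fresh pair. If it remains and $\kappa\ge0$, we file it in a list for its index $t$. The entry is cancelled when the pair is separated by a deletion or a cut.

A pair that is not fresh has kept its value $\kappa$, and it violated (4) in round $k-1$. If it satisfies (4) now, then $y-L<D_t\le y$. So it suffices in round $k$ to test the fresh pairs and the lists with $D_t\in W_{k-1}\cup W_k$. Every list is read in at most two rounds. Thinning takes $O(T)$ time in total.

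*d) Locating.* Since $\sum_kw_k=2T$, some class $\beta$ modulo $K$ satisfies

$$\sum_{b\equiv\beta}w_b\le2T/K.\tag{9}$$

It can be found in $O(T+K)=O(T)$ time. For $b\equiv\beta$, the windows $W_b,\dots,W_{b+K-1}$ form a *block*. Its demand points are located in rounds $b-1,\dots,b+K-2$. Let $M=n_b+\dots+n_{b+K-1}$.

Besides the queue, we keep all nodes in a tree (T2) ordered by residue. Moves do not change this order. A block containing a demand point $\ge L$ is prepared before its first round as follows.

1. Sort the distinct residues of its demand points $\ge L$. They arrive as at most $K$ sorted lists. Merging them, with the list heads kept in a structure (T1), takes $O(M)$ time.
2. Insert a *marker* for each of these residues $\rho$ into the tree, directly before the nodes of residue $\ge\rho$. Markers are placed from left to right. To find a position, walk at most $\lambda$ nodes from the previous marker, or from the left end. If this does not suffice, search from the root.
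3. The markers divide the nodes into at most $M+1$ *stretches*. Number the stretches from left to right. For each group of $K$ consecutive numbers, keep the numbers of the non-empty stretches in a structure (T1).

A new node is inserted directly after its marker. A deletion empties a stretch exactly when both neighbours of the node are markers or ends of the list. Both updates take amortised constant time.

To locate $a-L$, we need the last non-empty stretch before the marker of $a$. The required node directly precedes the marker closing that stretch. The requests of one round are sorted, so a single pass over the groups answers them in $O(1+M/K+n_{k+1})$ time. A block has at most $K$ rounds, and afterwards its markers are removed. Apart from the walks and searches in item 2, all this takes $O(T)$ time over all blocks.

It remains to bound the walks and searches. Crossing a stretch with $\nu$ nodes costs $O(\min\{1+\nu,\lambda\})$. A block with $b\le0$ is prepared when there is only one node, so let $b\ge1$. Call a node present at the preparation a *survivor* if it is still present after round $b+K-1$.

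Any other node present at the preparation is deleted by the first round of the next block. A node can therefore be such a non-survivor for at most two blocks. Hence the stretches without survivors cost $O(T)$ in total.

Now suppose that the block has survivors. Then $W_b,\dots,W_{b+K}$ are active, so $M\ge K/2\ge\lambda$. The residues of the survivors are persistent on $[b,b+K]$. Two consecutive survivors $r<r'$ lie in different stretches only if a marker has its residue in $(r,r']$. By the Corollary, the stretches with survivors cost

$$O\big(\lambda\,(1+M/\lambda+w_b+w_{b+K})\big)=O\big(M+\lambda(w_b+w_{b+K})\big).$$

By (9), the sum over all blocks is $O(T)$. This proves the word RAM bound.

Bit operations occur only in (T1). It is used $O(T)$ times, on sets of at most $K$ elements. Replacing it by a balanced search tree gives $O(T\log K)=O(T\log\log T)$ arithmetic operations. ∎

**Proof of Lemma 3.**

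Let $z\to y$ and $y\to x$ be consecutive steps, assigned to $t'$ and $t$. If $c_{t'}\le c_t$, the single step $z\to x$ with period $t'$ would cost no more, and the path would have fewer steps. So $c_{t'}>c_t$. For the same reason $t$ is not usable at $z$, that is, $D_{t-1}>z$.

If $y=z+L$, this gives $y-L<D_{t-1}\le y$. If $y>z+L$, then $y=D_{t-1}$, since otherwise lowering $y$ by one would be admissible and cheaper. Finally, the first step has $D_{t-1}=0$, and the last step ends at $D$. ∎

**Proof of Lemma 4.**

Discard the levels with $F(y)=\infty$. Sort periods, levels and demand points together by the keys $D_{t-1}$, $y$ and $a-L$, breaking ties in this order of types. A triple $(t,y,a)$ is admissible exactly when its members appear in this order. Halve the list and treat both halves recursively. The remaining triples have $t$ on the left and $a$ on the right.

Suppose that $y$ is on the left. Scan the left half backwards, inserting the lines $c\mapsto F(y)-cy$ into an envelope. On reaching $t$, evaluate the envelope at $c_t$. This gives the best level for $t$, and hence one line in $a$. Evaluate the envelope of these lines at the demand points on the right. By (T3) this takes $O(N\log N)$ operations.

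Suppose that $y$ is on the right. Let $\varphi(u)$ be the minimum of $s_t+c_tu$ over the periods on the left, assuming there is one. This function is concave, and (T3) evaluates it in $O(\log N)$ operations. For each $a$ we need the minimum of $F(y)+\varphi(a-y)$ over the preceding levels of the right half.

Halve the right half recursively in turn. The pairs $(y,a)$ separated by one halving form a complete matrix. For $y<y'$ and $a<a'$, concavity gives

$$\varphi(a-y')+\varphi(a'-y)\le\varphi(a-y)+\varphi(a'-y').$$

So the matrix is Monge when its columns are ordered by decreasing $y$. By (T4), this case needs $O(N\log N)$ evaluations, or $O(N\log^2N)$ operations. The outer recursion adds one factor $\log N$. ∎

**Proof of Lemma 5.**

a) By Lemma 3 we have $t\in P_k$.

Let $k$ be a barrier. For any barrier $j$, an optimal path cannot have four consecutive steps of length $L$ starting in $W_{j+1},\dots,W_{j+4}$. They would cost at least $4\tau_{j+5}$, and a single step with the period that makes $j$ a barrier would be cheaper.

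Let $a'$ be the last demand point on the canonical path with $a'\le y$. By Lemma 3, all steps from $a'$ to $y$ have length $L$. If $k^-\ge0$, then $k^-+4\le k-1$, so $a'$ must lie in a window after $W_{k^-}$. For $k^-=-1$ this is trivial. Hence $y\in C_k$.

Now suppose that $k$ is not a barrier. Put $u=a-y$, so that $L\le u<2L$. The period attaining $\tau_k$ is usable at $y$, and it would charge at most $\tau_ku/L$ for this step. Optimality gives $s_t+c_tu\le\tau_ku/L$. It follows that $c_tL\le\tau_k$ and $s_t\le2(\tau_k-c_tL)$. Together with $s_t+4c_tL\ge4\tau_{k+5}$, this yields

$$2\tau_{k+5}-\tau_k\le c_tL\le\tau_k.$$

So the search in the subtree containing $y$ includes the descent for the price $c_t$. It reaches a level $y^*$ with $F(y^*)-c_ty^*\le F(y)-c_ty$. Since $y^*$ and $y$ lie in the same piece of $W_k$, we have $D_{t-1}\le y^*\le a-L$. This proves a).

b) Consider a demand point in $W_j$, and let $k_1$ be the first barrier $\ge j$. The point contributes only to barriers between $k_1$ and $k_1+4$. Barriers therefore account for $O(T)$ candidates.

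Let $m_k$ be $|P_k|$ plus the number of demand points in $W_{k+1}$. Then $\sum_km_k\le3T$. Step 4 consists of $O(1+m_k)$ *updates*, each of which assigns a leaf or adds a constant to a range of leaves. Over a maximal sequence of rounds with $m_k=0$, the function $\tau$ is constant and Steps 1–3 are void. We replace such a sequence by one update. So there are $O(T)$ updates in all.

Adding a constant to a whole subtree changes no threshold inside it. An update therefore resets only the $O(\log T)$ thresholds on the paths to the ends of its range. Including the initial ones, $O(T\log T)$ threshold values are ever assigned.

The searches start from $O(T\log T)$ subtrees in total. Each further leaf requires a node at which both children are entered. This happens only if $\theta$ is finite and

$$\tau_k-\theta L>0,\qquad\tau_{k+5}-\theta L\le\tfrac12(\tau_k-\theta L).\tag{10}$$

For fixed $\theta\ge0$, the integers $\tau_k-\theta L$ are non-increasing in $k$ and at most $3U^3$. Take the indices satisfying (10) in one class modulo 5. From each of them to the next, this positive integer at least halves. So every assigned threshold causes $O(\log U)$ branchings, which proves b). ∎

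**Proof of Theorem 3.**

Every finite value $F(x)$ is the cost of a path to $x$. In particular, a line inserted in round $j$ is evaluated only in $W_{j+2}$ and later, where its step is longer than $L$.

We claim that at each level of the canonical path, $F$ is at most the cost of the path up to that level. We argue by induction along the path. Consider a step $y\to x$ with period $t$ and $y\in W_j$.

- If $x$ is not a demand point, then $x=y+L$ by Lemma 3, and (6) gives the claim.
- If $x$ is a demand point in $W_{j+1}$, Lemma 5 a) gives it.
- If $x$ is a later demand point, then $t\in P_j$ by Lemma 3, and the line inserted for $t$ in round $j$ gives it.

Hence $F(D)$ is optimal.

Range additions are stored as offsets at $O(\log T)$ nodes. A descent, including the value of the leaf reached, then takes $O(\log T)$ operations, and a minimisation over a range takes $O(\log^2T)$. Thresholds are reset from the bottom upwards by binary search over the sorted prices, with $O(\log^2T)$ operations each. By the counts in the proof of Lemma 5 b), Steps 3 and 4 take $O(T\log^3T)$ operations in total. By Lemmas 4 and 5 b), Steps 1 and 2 take $O(T\log^4T\log U)$.

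For the second bound, let $C_k$ consist of all grid levels of $W_k$. Lemma 5 a) then follows directly from Lemma 3. If $m_k\le\sqrt T$, evaluate (7) by one range minimisation for each pair $(t,a)$, without listing $C_k$. These rounds cost $O(\sum m_k^2\log^2T)=O(T^{3/2}\log^2T)$. There are at most $3\sqrt T$ other rounds, and Lemma 4 treats each with $O(T\log^3T)$ operations.

To recover the plan, store a minimising pair $(y,t)$ with each demand point. From $y$, follow (6) back to the last demand point with the same residue. The period attaining $\tau$ changes only at demand points, so the steps between two consecutive demand points can be counted by one division. Lemma 1 then gives the plan within the stated bounds. ∎

**Proof of Theorem 4.**

The case $D=0$ is trivial. So is the stationary case with $h=0$, where one lot of size $\max\{L,D\}$ is optimal. Otherwise put $\sigma=s$ for Theorem 2 and $\sigma=0$ for Theorem 3. Append a period $T+1$ with demand $2L+\sigma$, setup cost $\sigma$ and price $0$.

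*Trimming* a path means stopping it at its first step $y\to x$ with $x\ge D$, and shortening this step to $\max\{L,D-y\}$. This does not raise the cost. A trimmed path ends in $[D,D+L)$ and does not use period $T+1$. One more step, of cost $\sigma$, extends it to $D+2L+\sigma$.

Conversely, trimming a path to $D+2L+\sigma$ saves at least $\sigma$. This is clear for $\sigma=0$. In the stationary case, trimming either removes a step, which costs at least $s$, or shortens the last step by at least $s$ units of price at least $1$. By Lemma 1, trimming an optimal path of the extended instance therefore solves the unlimited problem.

In the stationary case the extended prices are $h(T+1-t)$ for $t=1,\dots,T+1$. Raising them all by $h$ changes the cost of every path to $D+2L+\sigma$ by the same amount, and it gives a stationary instance with $T+1$ periods. So Theorem 2 applies. For time-varying costs, Theorem 3 applies directly. ∎

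## References

[1] Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R., 1987. Geometric applications of a matrix-searching algorithm. Algorithmica 2, 195–208.

[2] Aggarwal, A., Park, J.K., 1993. Improved algorithms for economic lot size problems. Operations Research 41, 549–571.

[3] Anderson, E.J., Cheah, B.S., 1993. Capacitated lot-sizing with minimum batch sizes and setup times. International Journal of Production Economics 30–31, 137–152.

[4] Brahimi, N., Absi, N., Dauzère-Pérès, S., Nordli, A., 2017. Single-item dynamic lot-sizing problems: An updated survey. European Journal of Operational Research 263, 838–863.

[5] Federgruen, A., Tzur, M., 1991. A simple forward algorithm to solve general dynamic lot sizing models with n periods in O(n log n) or O(n) time. Management Science 37, 909–925.

[6] Hellion, B., Mangione, F., Penz, B., 2012. A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. European Journal of Operational Research 222, 10–16.

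[7] Huddleston, S., Mehlhorn, K., 1982. A new data structure for representing sorted lists. Acta Informatica 17, 157–184.

[8] Hwang, H.-C., 2009. Inventory replenishment and inbound shipment scheduling under a minimum replenishment policy. Transportation Science 43, 244–264.

[9] Koca, E., Yaman, H., Aktürk, M.S., 2014. Lot sizing with piecewise concave production costs. INFORMS Journal on Computing 26, 767–779.

[10] Lee, C.-Y., 2004. Inventory replenishment model: Lot sizing versus just-in-time delivery. Operations Research Letters 32, 581–590.

[11] Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

[12] Okhrin, I., Richter, K., 2010. The linear dynamic lot size problem with minimum order quantities. Discussion Paper 283, European University Viadrina Frankfurt (Oder).

[13] Okhrin, I., Richter, K., 2011. An O(T³) algorithm for the capacitated lot sizing problem with minimum order quantities. European Journal of Operational Research 211, 507–514.

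[14] Ou, J., 2017. Improved exact algorithms to economic lot-sizing with piecewise linear production costs. European Journal of Operational Research 256, 777–784.

[15] Overmars, M.H., van Leeuwen, J., 1981. Maintenance of configurations in the plane. Journal of Computer and System Sciences 23, 166–204.

[16] Papadopoulos, K., 2024. A novel exact algorithm for economic lot-sizing with piecewise linear production costs. arXiv:2403.16314.

[17] Papadopoulos, K., 2026a. An O(n log n) algorithm for uncapacitated single-item lot sizing with a one-breakpoint all-units discount and arbitrary prices. arXiv:2611.23562.

[18] Papadopoulos, K., 2026b. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

[19] Park, Y.W., Klabjan, D., 2015. Lot sizing with minimum order quantity. Discrete Applied Mathematics 181, 235–254.

[20] Pătraşcu, M., Thorup, M., 2014. Dynamic integer sets with optimal rank, select, and predecessor search. Proceedings of FOCS 2014; arXiv:1408.3045.

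[21] Tarjan, R.E., 1985. Amortized computational complexity. SIAM Journal on Algebraic and Discrete Methods 6, 306–318.

[22] Wagelmans, A., van Hoesel, S., Kolen, A., 1992. Economic lot sizing: An O(n log n) algorithm that runs in linear time in the Wagner–Whitin case. Operations Research 40, S145–S156.

[23] Wagner, H.M., Whitin, T.M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89–96.
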